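# The best uniform coverage error of one-sided credible limits for the Gamma entropy is $n^{-1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramos, Egbon, Ramos, Rodrigues and Louzada compared four objective priors for the differential entropy of the gamma distribution, with frequentist coverage as one criterion. We determine, up to logarithmic factors, how much another prior could gain. The error of a prior is the largest gap between credibility and coverage of one-sided limits, over all parameter values and all levels. For all large $n$, every prior with a proper posterior has error at least $n^{-1/2}(\log n)^{-4}$. The prior may be improper or singular and may depend on $n$, but not on the data. The four objective priors have error $O(n^{-1/2}\log n)$. Hence the $O(n^{-1})$ accuracy of probability matching cannot hold uniformly, although the matching equation for the entropy has a smooth positive solution with a proper posterior.

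## 1 Introduction

Differential entropy summarizes the uncertainty of a continuous distribution. In a parametric model it is a function of the parameters, so each prior yields credible limits for it. When the prior is meant to be objective, these limits are commonly judged by their frequentist coverage.

In regular models, a posterior quantile typically has coverage error of order $n^{-1/2}$. Welch and Peers [1] and Peers [2] found that this term vanishes when the prior solves a differential equation, leaving an error of order $n^{-1}$. Such matching priors were developed further in [3, 4, 5], and Sun and Ye [6] obtained them for the gamma parameters. These expansions concern a fixed smooth prior at a fixed parameter value.

Less is known when all priors compete. Stein [7] showed that a flat prior can give poor limits for a sum of squared normal means, and Fraser [8] studied the discrepancies caused by curvature. In the other direction, Müller and Norets [9] and Duanmu, Roy and Smith [10] proved that, on finite and compact parameter spaces, some prior turns suitable credible sets of a given level into confidence sets. We know of no earlier lower bound near $n^{-1/2}$ that covers all priors in a regular problem whose matching equation is solvable.

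Our model is the gamma density
$$f(x\mid\alpha,\beta)=\frac{\beta^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\beta x},\qquad x>0,$$
with $\theta=(\alpha,\beta)\in(0,\infty)^2$ unknown. Ramos et al. [11] derived the posterior of its entropy under the Jeffreys prior, two reference priors and a matching prior from [6]. They selected the last of these by simulation.

Here we show that all four have worst-case one-sided coverage error $O(n^{-1/2}\log n)$, and that no sequence of priors improves the exponent $1/2$. The obstruction is that the exponential distribution, an interior point of the model, maximizes entropy for a given mean.

Section 2 collects the sampling facts that we need. Section 3 states the upper and lower bounds and compares them with classical matching. Section 4 discusses their scope, and Section 5 contains the longer proofs.

## 2 Frequentist approach

Throughout, $n$ is large and $L=\log n$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O$, $\lesssim$ and $\asymp$ are absolute.

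With $\psi$ the digamma function, the entropy is
$$H=h(\alpha)-\log\beta=1+\log(\alpha/\beta)-d(\alpha),\tag{1}$$
where $h(\alpha)=\alpha+\log\Gamma(\alpha)+(1-\alpha)\psi(\alpha)$ and $d(\alpha)=1+\log\alpha-h(\alpha)$. Binet's formula states that
$$\log\alpha-\psi(\alpha)=\int_0^\infty e^{-\alpha x}\varphi(x)\,dx,\qquad \varphi(x)=\frac1{1-e^{-x}}-\frac1x\in[\tfrac12,1].$$
Hence $w(\alpha)=\alpha^2\psi'(\alpha)-\alpha$ satisfies $\frac12\le w\le1$ and $|\alpha w'|\le1$. Since $d'=(\alpha-1)w/\alpha^2$, the function $h$ is increasing, and
$$d(1)=d'(1)=0,\qquad d''(1)>0,\qquad d(\alpha)\gtrsim\min\{(\alpha-1)^2,1\}.\tag{2}$$

For a sample $x_1,\dots,x_n$, put
$$s=\log\bar x,\qquad t=ns-\sum_i\log x_i,\qquad g=\beta e^s,\qquad Y=\sqrt n\,(g-\alpha).$$
The likelihood is proportional to
$$\ell_\theta(s,t)=\{\beta^\alpha/\Gamma(\alpha)\}^n\exp\{\alpha(ns-t)-ng\}.$$

The variable $ng$ is Gamma$(n\alpha,1)$ and is independent of the Dirichlet vector $(x_i/\sum_j x_j)_i$. It is therefore independent of $t$, whose density has the form
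$$p_\alpha(t)=p_0(t)e^{-\alpha t-A(\alpha)},\qquad A(\alpha)=n\alpha\log n+n\log\Gamma(\alpha)-\log\Gamma(n\alpha)$$
(see also [12]). By Binet's formula,
$$-A'(\alpha)=\int_0^\infty e^{-\alpha x}\nu_n(x)\,dx,\qquad \nu_n(x)=n\varphi(x)-\varphi(x/n)\in[n/4,n]\quad(n\ge4).$$
Thus $t$ is infinitely divisible with Lévy density $e^{-\alpha x}\nu_n(x)/x$, and its cumulants satisfy
$$(-1)^jA^{(j)}(\alpha)\asymp n\alpha^{-j},\qquad j=1,2,3.\tag{3}$$

The same representation gives $|Ee^{iut}|\le(1+u^2/\alpha^2)^{-n/8}$. By Fourier inversion, the density of the standardized $t$ converges to the standard normal density, uniformly in its argument and in $\alpha$. We call this the local limit theorem.

Define $\hat\alpha=\hat\alpha(t)$ by $-A'(\hat\alpha)=t$, and put $I_\alpha(t)=(\alpha-\hat\alpha)t+A(\alpha)-A(\hat\alpha)$. Then $p_\alpha(t)=p_{\hat\alpha}(t)e^{-I_\alpha(t)}$. The local limit theorem and the bound $A''(\alpha)\ge n/(4\alpha^2)$ give
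$$p_\alpha(t)\asymp\frac{\hat\alpha}{\sqrt n}e^{-I_\alpha(t)},\qquad \partial_tI_\alpha=\alpha-\hat\alpha,\qquad I_\alpha\ge\frac n4\Big(\frac\alpha{\hat\alpha}-1-\log\frac\alpha{\hat\alpha}\Big).\tag{4}$$

## 3 Bayesian Inference

A *prior* is any nonzero Borel measure $\pi$ on $(0,\infty)^2$, possibly depending on $n$, such that
$$m(s,t)=\int\ell_\theta(s,t)\,\pi(d\theta)<\infty\qquad\text{for all }s\in\mathbb R,\ t>0.$$
This says that the posterior is proper whenever the observations are not all equal.

We write $\Pi$ for posterior probability and $\langle\cdot\rangle$ for posterior expectation. Since $m$ is a Laplace transform on an open set, we may differentiate under the integral. For the functions $f(\theta,s)$ used below, this gives
$$\begin{aligned}\partial_s\log m&=-\sqrt n\langle Y\rangle,&\partial_s\langle f\rangle&=\langle\partial_sf\rangle-\sqrt n\operatorname{Cov}(f,Y),\\ \partial_t\log m&=-\langle\alpha\rangle,&\partial_t\langle f\rangle&=-\operatorname{Cov}(f,\alpha),\end{aligned}\tag{5}$$
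with posterior covariances.

**Definition 3.1.** Let $q_\gamma=\inf\{x:\Pi(H\le x)\ge\gamma\}$. The coverage error of $\pi$ is
$$\Delta_n(\pi)=\sup_\theta\ \sup_{0<\gamma<1}\big|P_\theta\{H(\theta)\le q_\gamma\}-\gamma\big|.$$
We write $\Delta^0_n(\pi)$ for the same supremum restricted to $\frac12\le\alpha\le2$, with $\beta$ unrestricted.

Let $H_0$ be the true entropy and put $F=\Pi(H<H_0)$. Then $\{F<\gamma\}\subset\{H_0\le q_\gamma\}\subset\{F\le\gamma\}$. So the inner supremum is the Kolmogorov distance between the law of $F$ and the uniform law.

### 3.1 Jeffreys, reference and Tibshirani priors

The four priors of [11] have densities $p(\alpha)/\beta$, where $p$ equals, respectively,
$$\sqrt{w/\alpha},\qquad \sqrt{\alpha+w}/\alpha,\qquad \sqrt w/\alpha,\qquad w/\alpha^{3/2}.$$
In each case $\log p$ is a Lipschitz function of $\log\alpha$.

**Theorem 3.2.** *Let $\pi$ have density $p(\alpha)/\beta$, where $\log p$ is Lipschitz in $\log\alpha$ with constant $B$. Then $\Delta_n(\pi)\le C_B\,n^{-1/2}\log n$ for all $n\ge n_0(B)$.*

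*Proof.* See Appendix 5.1. ∎

### 3.2 Matching priors for the entropy

Let $\mathcal I$ be the Fisher information of one observation, and put $V=\nabla H^\top\mathcal I^{-1}\nabla H$. For a fixed smooth positive prior density and fixed $\theta$ and $\gamma$, the classical expansion [4, 5], under its usual regularity conditions, is
$$P_\theta(H\le q_\gamma)=\gamma+\frac{\Phi'(\Phi^{-1}(\gamma))}{\sqrt n}\,c_\pi(\theta)+o(n^{-1/2}),\qquad c_\pi=\frac1\pi\operatorname{div}\frac{\pi\,\mathcal I^{-1}\nabla H}{\sqrt V}.\tag{6}$$
Here $\Phi$ is the standard normal distribution function. The matching equation is $c_\pi=0$. None of our proofs relies on the expansion.

**Proposition 3.3.** *If $\pi=p(\alpha)/\beta$ with $p$ positive and differentiable, then $c_\pi(1,\beta)=-1$. In contrast, the density*
$$\pi_*(\alpha,\beta)=\frac{\sqrt{(\alpha-1)^2\psi'(\alpha)+2-\alpha}}{(\alpha-1)^2+\beta^2}$$
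*solves the matching equation everywhere, and its posterior is proper for $n\ge4$.*

*Proof.* The entries of $\mathcal I$ are $\psi'(\alpha)$, $-1/\beta$ and $\alpha/\beta^2$. Hence $\mathcal I^{-1}\nabla H=-(\alpha-1,\beta)^\top$ and $V=(\alpha-1)^2\psi'(\alpha)+2-\alpha$, which gives the first claim. The function $\pi_*/\sqrt V$ is homogeneous of degree $-2$ in $(\alpha-1,\beta)$, so Euler's identity gives $c_{\pi_*}=0$.

For $|\alpha-1|\le\frac14$ we have $\pi_*\lesssim\beta^{-2}$, which is integrable against the likelihood. Elsewhere $\pi_*\lesssim1+1/\alpha$. Integrating out $\beta$ then leaves at most a multiple of $(1+\alpha)e^{-I_\alpha(t)}$, which is integrable by (4). ∎

Thus none of the four priors solves the matching equation for $H$. One might expect $\pi_*$, or some better prior, to reduce $\Delta_n$ to order $n^{-1}$.

### 3.3 Arbitrary priors

The next two theorems rule this out. Put
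$$\delta=n^{-1/2}L^{-4},\qquad t_1=-A'(1),\qquad t^+=t_1+n^{3/4}.$$

**Theorem 3.4.** *There are absolute constants $n_0$ and $c_0>0$ with the following property. If $n\ge n_0$ and $\Delta_n^0(\pi)\le\delta$, then $m(s,t^+)\le e^{c_0s}$ for all sufficiently negative $s$. Consequently $\pi\{\alpha<c_0/n\}=0$.*

*Proof.* See Appendices 5.2–5.4. ∎

**Theorem 3.5.** *For $n\ge n_0$, every prior satisfies $\Delta^0_n(\pi)>\delta$ or $\Delta_n(\pi)\ge\frac12$. Hence, for all large $n$,*
$$\frac1{\sqrt n\,(\log n)^4}\ \le\ \inf_\pi\Delta_n(\pi)\ \le\ \frac{C\log n}{\sqrt n}.$$

*Proof.* See Appendix 5.5. ∎

By Theorem 3.4, a prior with full support, such as $\pi_*$, already has error greater than $\delta$ on the shapes $\frac12\le\alpha\le2$.

The idea of the proof is as follows. Near $\alpha=1$, the entropy is, up to a constant, the logarithm of the mean minus a square. As in Stein's example [7], a posterior tends to overestimate the square, so its limits for $H$ are too low. The prior can compensate by favouring larger scales. It must do so at every scale, which makes $m$ decay exponentially as $s\to-\infty$. Prior mass at very small shapes prevents this decay, yet such mass is needed to cover those shapes. Most of the work lies in showing that an irregular prior has no other way to compensate.

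## 4 Final Remarks

In worst-case one-sided coverage, the priors of [11] are optimal within a factor $O((\log n)^5)$. Solving the matching equation removes the leading term of (6) at each parameter value, but it does not improve the uniform exponent.

Our lower bound takes a supremum over levels. It does not bound the error at one prescribed level, or that of equal-tailed intervals. For the latter, the two leading terms in (6) cancel, which is consistent with the good two-sided coverage reported in [11]. Data-dependent priors and non-Bayesian confidence limits are also outside its scope. We have not made $n_0$ explicit, and we do not know whether the logarithms can be removed.

## 5 Appendices

### 5.1 Proof of Theorem 3.2

Constants in this subsection may depend on $B$. Put
$$v=\sqrt{A''},\qquad\mu(\alpha)=\psi(n\alpha)-h(\alpha),\qquad\sigma^2(\alpha)=\psi'(n\alpha)+(\mu'/v)^2.$$
We have $\alpha^2\mu'=(\alpha-1)w(\alpha)+w(n\alpha)/n$. With (3) and the bounds on $w$, this gives, uniformly in $\alpha$,
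$$\sigma\asymp\frac{1+1/\alpha}{\sqrt n},\quad \alpha|\mu'|+\alpha^2|\mu''|\lesssim\sqrt n\,\sigma,\quad\alpha|\sigma'|\lesssim\sigma,\quad|\psi''(n\alpha)|\lesssim\frac{\sigma^3}{\sqrt n}.\tag{7}$$

Let $W_\alpha$ be the centred logarithm of a Gamma$(n\alpha,1)$ variable. It is infinitely divisible, and its Lévy measure has third absolute moment $|\psi''(n\alpha)|$.

For a standardized infinitely divisible law, the Kolmogorov distance to normality is at most a constant times this moment. This follows from the Berry–Esseen theorem by splitting the law into arbitrarily many summands. Therefore
$$U_0=\{W_\alpha+(\mu'/v)Z\}/\sigma\tag{8}$$
is within $O(n^{-1/2})$ of $N(0,1)$ when $Z$ is independent of $W_\alpha$ and is either standard normal or the standardized $t$.

Consider
$$U=\frac{s+\log n-H-\mu(\hat\alpha)}{\sigma(\hat\alpha)}=\frac{\log(ng)-h(\alpha)-\mu(\hat\alpha)}{\sigma(\hat\alpha)}.$$
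We show that both its sampling law and its posterior law are within $O(L/\sqrt n)$ of $N(0,1)$.

*Sampling law.* Let $Z$ be the standardized $t$. Outside an event of probability $O(n^{-1/2})$, both $|Z|$ and $|U_0|$ are at most $\sqrt L$. Then (3) gives $\hat\alpha=\alpha-Z/v+O(\alpha L/n)$, and (7) gives $U=U_0+O(L/\sqrt n)$.

*Posterior law.* The posterior density of $\alpha$ is proportional to $p(\alpha)e^{-I_\alpha(t)}$. Given $\alpha$, the variable $ng$ is again Gamma$(n\alpha,1)$.

Now put $Z=v(\hat\alpha)(\alpha-\hat\alpha)$. On $|z|\le n^{1/6}$ its density is proportional to
$$\exp\{-z^2/2+O((|z|+|z|^3)/\sqrt n)\}.$$
The remaining mass is $O(1/n)$, by (4) and the bound $p(\alpha)/p(\hat\alpha)\le(\alpha/\hat\alpha)^B+(\hat\alpha/\alpha)^B$. So $Z$ is within $O(n^{-1/2})$ of $N(0,1)$ in total variation, for every $t$. For $|Z|\le\sqrt L$,
$$\mu(\alpha)-\mu(\hat\alpha)=(\mu'/v)Z+O(\sigma L/\sqrt n),$$
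with the coefficients evaluated at $\hat\alpha$.

It remains to replace $W_\alpha$ by a copy of $W_{\hat\alpha}$ independent of $Z$.

- If $n\hat\alpha\ge1$, the Fisher information of $W_\alpha$ about $\log\alpha$ is $w(n\alpha)\{1+w(n\alpha)/(n\alpha)\}=O(1)$ in this range. The replacement costs $O(\sqrt{L/n})$ in total variation.
- If $n\hat\alpha<1$, both variables are $O(L/(n\hat\alpha))=O(\sigma L/\sqrt n)$ with probability $1-O(1/n)$.

In both cases (8), at $\hat\alpha$, gives the claim.

Thus $F=1-\Phi(U)+O(L/\sqrt n)$, with $U$ evaluated at the true entropy. The sampling law of $U$ completes the proof. ∎

### 5.2 Accurate coverage controls the posterior tails

Put $J_j=\{t:|t-t_1|\le jn^{3/4}\}$ and $\omega=n^{1/4}/L^2$. On $J_5$ we have $|\hat\alpha-1|\lesssim n^{-1/4}$.

**Lemma 5.1.** *If $\Delta_n^0(\pi)\le n^{-1/2}$, then $\langle e^{Y+\omega|\alpha-1|}\rangle\le n^C$ for all $s\in\mathbb R$ and $t\in J_1$.*

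*Proof.* Fix $s$ and $t\in J_5$. Call $\theta_0=(\hat\alpha,\hat\alpha e^{-s})$ the parameter fitted to $(s,t)$, and let $H_0$ be its entropy. By (1), $H\ge H_0$ means $g\le\alpha e^{d(\hat\alpha)-d(\alpha)}$. Since $d(\hat\alpha)\lesssim n^{-1/2}$, (2) gives
$$Y+L\alpha\le CL\alpha-c\sqrt n\,\alpha\min\{(\alpha-1)^2,1\}\qquad\text{on }\{H\ge H_0\}.\tag{9}$$

Parametrize nearby data $(s',t')$ by
$$e^{s'}=e^s(1-u/\sqrt n),\qquad ns'-t'=ns-t-u\sqrt n+u\tau,\qquad1\le u\le2.$$
Then $t'=t-u\tau+O(1)$ and $\ell_\theta(s',t')/\ell_\theta(s,t)=e^{u(Y+\tau\alpha)}$. Hence, for any parameter set $\mathcal C$ of positive mass,
$$\langle e^{u(Y+\tau\alpha)}\rangle\le\frac{\sup_{\mathcal C}e^{u(Y+\tau\alpha)}}{\Pi(\mathcal C\mid s',t')}.\tag{10}$$

Let $\tau_0\in\{0,\omega,-\omega\}$. By independence and the local limit theorem, the region $1\le u\le2$, $\tau_0\le\tau\le\tau_0+L$ has $P_{\theta_0}$-probability $\gtrsim L/\sqrt n$. On the other hand, $P_{\theta_0}(F>1-n^{-1/2})\le2n^{-1/2}$. So the region contains a point with
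$$\Pi(H\ge H_0\mid s',t')\ge n^{-1/2}.\tag{11}$$

*Step 1.* Take $\tau_0=0$. The right side of (9) is at most $CL$, so (10), (11) and Jensen's inequality give
$$\langle Y\rangle\le CL\qquad(s\in\mathbb R,\ t\in J_5).\tag{12}$$

*Step 2.* Put $\kappa=n^{-1/4}/L$. We claim that $\langle\alpha\rangle\ge\kappa$ on $\mathbb R\times J_3$. Suppose this fails at $(s,t)$, and let
$$\mathcal B=[s-n^{-1/4},s]\times[t+n^{3/4},t+2n^{3/4}].$$
For $(s',t')\in\mathcal B$ the likelihood ratio is at least $e^{-3n^{3/4}\alpha}$. Jensen's inequality and (12) give, respectively,
$$\log m(s',t')\ge\log m(s,t)-3\kappa n^{3/4},\qquad\log m(s',t)\le\log m(s,t)+CLn^{1/4}.$$
Since $\log m$ is convex in $t$, it follows that $\langle\alpha\rangle\le4\kappa$ on $\mathcal B$. There we also have $-4\kappa\sqrt n\le\langle Y\rangle\le CL$ and $\langle g\rangle\le5\kappa$.

By (5),
$$\operatorname{Var}\alpha=-\partial_t\langle\alpha\rangle,\qquad\operatorname{Var}Y=\langle g\rangle-n^{-1/2}\partial_s\langle Y\rangle.$$
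Integrating shows that the average of $\operatorname{Var}Y+n\operatorname{Var}\alpha$ over $\mathcal B$ is $O(1/L)$. The same then holds on some subrectangle with sides comparable to $n^{-1/2}$ and $n^{1/2}$.

Take as true parameter the one fitted to the centre of this subrectangle. By (5),
$$n^{-1}(\partial_sF)^2+n(\partial_tF)^2\le\operatorname{Var}Y+n\operatorname{Var}\alpha.$$
By the Poincaré inequality, $F$ is within $O(L^{-1/2})$ of a constant on half of the subrectangle. That half has sampling probability $\gtrsim1$, by the local limit theorem and Stirling's formula. This is impossible when $F$ is within $n^{-1/2}$ of uniform, which proves the claim.

*Step 3.* For $t\in J_2$, Step 2 gives
$$\langle e^{-n^{3/4}\alpha}\rangle=m(s,t+n^{3/4})/m(s,t)\le e^{-\kappa n^{3/4}}.$$
Hence $\Pi(\alpha<\kappa/2)\le e^{-\sqrt n/(2L)}$ there.

Now let $t\in J_1$ and $\tau_0=\pm\omega$. At the point supplied by (11), the set $\mathcal C=\{H\ge H_0,\ \alpha\ge\kappa/2\}$ has posterior probability at least $n^{-1/2}/2$. On $\mathcal C$, (9) implies
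$$Y+L\alpha+\omega|\alpha-1|\le CL.$$
For $\alpha\le\frac12$ this uses $\omega=o(\kappa\sqrt n)$, for $\frac12\le\alpha\le2$ it uses $\omega^2\le\sqrt n$, and for $\alpha\ge2$ it uses $\omega=o(\sqrt n)$. Therefore (10) gives $\langle e^{u(Y\pm\omega(\alpha-1))}\rangle\le n^C$. Since $u\ge1$, the lemma follows. ∎

### 5.3 Accurate coverage links the posterior mean and variance

Assume $\Delta_n^0(\pi)\le\delta$. Fix a shape $\lambda$ with $|\lambda-1|\le L^3/\sqrt n$. Put $\varepsilon=(n\lambda)^{-1/2}$ and
$$X=\varepsilon^{-1}\big(e^{s+1-H-d(\lambda)}-1\big)=\varepsilon^{-1}\Big(\frac g\alpha e^{d(\alpha)-d(\lambda)}-1\Big).$$
For given data, $X$ is a decreasing function of $H$. When the true shape is $\lambda$, the value of $X$ at the true parameter is a standardized Gamma$(n\lambda,1)$ variable, independent of $t$.

Let $k$ and $K$ be the density and distribution function of that variable. The density is log-concave, has a uniformly bounded derivative, and tends uniformly to the normal density. Also
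$$-k'(z)/k(z)=(z+\varepsilon)/(1+\varepsilon z).\tag{13}$$
Let $\mathcal W=[z_-,z_+]=\{k\ge n^{-2}\}$, so that $|z_\pm|\sim2\sqrt L$. Write $[x]$ for the point of $\mathcal W$ nearest to $x$.

Let $J=\{t:|\hat\alpha(t)-\lambda|\le L/\sqrt n\}\subset J_1$. By (4) and Chernoff's bound, its complement has $p_\lambda$-probability at most $e^{-cL^2}$. Let $\operatorname{av}$ denote the average over $s$ uniform on $[-S,0]$ and, independently, $t$ drawn from $p_\lambda$ conditioned on $J$. We take $S$ large with $n$ and $\pi$ fixed, so that terms vanishing as $S\to\infty$ are at most $n^{-2}$.

**Lemma 5.2.** *There is an absolute $C_0$ such that, for all large $S$, the quantity $\mathcal V=\operatorname{av}\operatorname{Var}[X]-1+C_0L\delta$ is positive and*
$$\big|\operatorname{av}\langle[X]\rangle\big|+\operatorname{av}\big(\langle[X]\rangle^2\big)+\operatorname{av}\Pi(X\notin\mathcal W)\lesssim L\mathcal V.$$

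The proof is a quantitative form of Pratt's Neyman–Pearson argument for the length of confidence intervals [13], combined with Hunt–Stein averaging over scales.

*Proof.* Let $R(z)$ be the value of $[X]$ at $H=q_{1-K(z)}$. Then $R$ is nondecreasing. If $Z$ has density $k$, then $R=R(Z)$ has the posterior law of $[X]$. Below, $E$ denotes expectation over $Z$.

Take the true shape to be $\lambda$, and draw the true entropy $H_0$ uniformly from $[-S,0]$. Then $s=H_0+d(\lambda)-1+\log(1+\varepsilon X)$. As $S\to\infty$, the law of $(s,t,X)$ approaches, in total variation, the product law with $s$ uniform on $[-S,0]$. The coverage assumption therefore gives, uniformly in $z$,
$$\operatorname{av}K(R(z))=K(z)+O(\delta).$$

Define
$$D(z)=\int_z^{R(z)}\Big(1-\frac{k(x)}{k(z)}\Big)dx\quad(z\in\mathcal W),$$
and $D=0$ elsewhere. On $\mathcal W$ we have $(R-z-D)k=K(R)-K(z)$. Integrating against $1$ and $z$ gives
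$$\operatorname{av}ER=\operatorname{av}ED+O(L\delta),\qquad\operatorname{av}E\{Z(R-Z)\}=\operatorname{av}E(ZD)+O(L\delta).\tag{14}$$

For $n^{-2}\le u<\max k$, put $B_u=[z_u^-,z_u^+]=\{k\ge u\}$ and $B_u'=[R(z_u^-),R(z_u^+)]$. Then
$$T_u:=D(z_u^+)-D(z_u^-)=\int_{B_u\triangle B_u'}|1-k/u|\ge0,\qquad T:=-\int Dk'=\int T_u\,du.$$

Suppose $u\le\frac14$.

- If the two intervals meet, then $D(z_u^+)\ge0\ge D(z_u^-)$, so $|D(z_u^\pm)|\le T_u$.
- If they are disjoint, then $T_u\ge\int_{B_u}(k/u-1)\gtrsim1$, so $|D(z_u^\pm)|\le T_u+|\mathcal W|\lesssim LT_u$.

For $\frac15\le u\le\frac14$, the same two cases give
$$T_u\gtrsim\min\{1,(R(z_u^+)-z_u^+)^2\}\gtrsim(R(z_u^+)-z_u^+)^2/L.$$

Since $k\lesssim|k'|$ where $k\le\frac14$, we obtain $E\{|D|;\,k(Z)\le\frac14\}\lesssim LT$. We also obtain $\int(R-z)^2k\lesssim LT$ over an interval of probability $\gtrsim1$, and hence
$$\{E(R-Z)\}^2\lesssim LT+\operatorname{Var}(R-Z).$$
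Where $k>\frac14$, boundedness of $k'$ gives $|D|\lesssim(R-z)^2$. With $Q=T+\operatorname{Var}(R-Z)$, we conclude that
$$E|D|+E(R-Z)^2\lesssim LQ.\tag{15}$$

By (13) and (15), $E(ZD)=T+O(\varepsilon L^2Q)$. Also
$$\operatorname{Var}R-1=\operatorname{Var}(R-Z)+2E\{Z(R-Z)\}.$$
So (14) gives $\mathcal V\ge\frac12\operatorname{av}Q+L\delta$ for a suitable $C_0$.

The first two bounds of the lemma now follow from (14) and (15). The third follows from
$$\Pi(X\notin\mathcal W)\le E(R-Z)^2+P(Z\notin[z_-+1,z_+-1])\le E(R-Z)^2+1/n.\qquad∎$$

### 5.4 Proof of Theorem 3.4

Take $\lambda=1-M/\sqrt n$ with $M\in\{M_0L^2,\,M_0L^2+1\}$. The absolute constant $M_0$ is chosen below. We assume $n$ so large that $M\le L^3$, and the implied constants do not depend on $M_0$. Write $\overline f=\operatorname{av}\langle f\rangle$ and $y=Y/\sqrt\lambda$.

*Step 1: truncation.* Put $\Lambda=L^4$ and $\Xi=Y+\omega|\alpha-1|$. By Lemma 5.1, there is an absolute $C_1$ such that $\mathcal N=\{\Xi>C_1L\}$ satisfies $\langle(\Lambda+\Xi)1_{\mathcal N}\rangle\le n^{-2}$. Define
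$$\mathcal M=\{y\ge-\Lambda\}\setminus\mathcal N,\qquad\mathcal E=\overline{|y|1_{\{y<-\Lambda\}}}.$$
On $\mathcal M$ we have $-\Lambda\le y\le CL$ and $|\alpha-1|\le r:=2L^6n^{-1/4}$. Off $\mathcal M$,
$$\overline{(\Lambda+|y|+\omega|\alpha-1|)1_{\mathcal M^c}}\lesssim\mathcal E+n^{-2}.\tag{16}$$

Let $\tilde\alpha$ and $\tilde y$ be the points of $[1-r,1+r]$ and $[-\Lambda,\Lambda]$ nearest to $\alpha$ and $y$. Put
$$\zeta=\tilde\alpha/\lambda-1,\qquad\rho=\zeta^2/\varepsilon,\qquad\mathcal G=\overline{\min(\rho,1)},\qquad\eta=n^{-1/5}(\varepsilon+\mathcal G+\mathcal E+\mathcal V).$$
Then $|\zeta|\le\varepsilon+\rho$ and $\rho\le L^{13}$, so $\overline\rho\le L^{13}\mathcal G$. Any term bounded by $L^Cn^{-1/4}(\varepsilon+\mathcal G+\mathcal E+\mathcal V)$ is $O(\eta)$.

On $\mathcal M$ we have exactly $X=y+\xi$, where
$$\xi=a\tilde y+b,\qquad a=\frac\lambda{\tilde\alpha}e^{d(\tilde\alpha)-d(\lambda)}-1,\qquad b=\frac{e^{d(\tilde\alpha)-d(\lambda)}-1}\varepsilon.$$
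Put $M'=-\lambda d'(\lambda)/\varepsilon$. By (2), $M'\asymp M$, and Taylor's theorem gives
$$\begin{gathered}b\ge-M'\zeta+c\rho,\qquad|b|\lesssim L^3(\varepsilon+\rho),\\|a|\lesssim|\zeta|,\qquad a=-\zeta+O\big(\varepsilon L^3(\varepsilon+\rho)\big).\end{gathered}\tag{17}$$

*Step 2: the variance.* By (5),
$$\varepsilon\partial_s\langle f\rangle=\langle\varepsilon\partial_sf\rangle-\operatorname{Cov}(f,y),\qquad\varepsilon\partial_sy=\alpha/\lambda+\varepsilon y.\tag{18}$$
For bounded $f$, the average of $\varepsilon\partial_s\langle f\rangle$ tends to zero as $S\to\infty$. For $f=y$, its lower limit is nonnegative, because (12) bounds $\langle y\rangle$ from above at $s=-S$. Using (16) and (17), we obtain
$$\operatorname{av}\operatorname{Var}y\le1+\overline\zeta+\varepsilon\overline y+C\eta,$$
$$\operatorname{av}\operatorname{Cov}(\xi,y)=\overline{a1_{\{|y|\le\Lambda\}}(\alpha/\lambda+\varepsilon y)}+O(n^{-2})=-\overline\zeta+O(\eta).$$

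Next, $\operatorname{Var}\xi\lesssim\Lambda^2\varepsilon\langle\rho\rangle+\operatorname{Var}b$. We have $|db/d\tilde\alpha|\lesssim|\tilde\alpha-1|/\varepsilon$. By Cauchy–Schwarz, for any two shapes,
$$(b_1-b_2)^2\lesssim\varepsilon^{-2}(\alpha_1-\alpha_2)\{(\tilde\alpha_1-1)^3-(\tilde\alpha_2-1)^3\}.$$
Applying this to two independent posterior draws gives
$$\operatorname{Var}b\lesssim\varepsilon^{-2}\operatorname{Cov}(\alpha,(\tilde\alpha-1)^3)=-\varepsilon^{-2}\partial_t\langle(\tilde\alpha-1)^3\rangle.$$

The right side is nonnegative, so by (4) we may replace $p_\lambda$ by the comparable weight $\varepsilon e^{-I_\lambda}$ and integrate by parts in $t$. On $J$ we have $|\partial_tI_\lambda|\lesssim L\varepsilon$, and at its endpoints $I_\lambda\gtrsim L^2$. Hence
$$\operatorname{av}\operatorname{Var}b\lesssim L\varepsilon^{-1}\,\overline{|\tilde\alpha-1|^3}+n^{-2}\lesssim Lr(\overline\rho+M^2\varepsilon)+n^{-2}=O(\eta).$$

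Truncation does not increase variance, so $\operatorname{Var}[X]\le\operatorname{Var}(y+\xi)+CL\,\Pi(\mathcal M^c)$. Altogether,
$$\mathcal V\le-\overline\zeta+\varepsilon\overline y+C(\mathcal E/L^3+L\delta+\eta).\tag{19}$$

*Step 3: the mean.* Outside $\mathcal N$, for a small $c$,
$$[X]+CL\,1_{\{X\notin\mathcal W\}}\ \ge\ y+a\tilde y-M'\zeta+c\min(\rho,1)+\tfrac12|y|1_{\{y<-\Lambda\}}.\tag{20}$$
Indeed, on $\mathcal M$ the right side is at most $X$ by (17), and it is also at most $CL$. When $y<-\Lambda$, it is at most $2-\Lambda/2<z_-$. The set $\mathcal N$ costs only $O(n^{-2})$ when (20) is averaged.

We check that $\overline{a\tilde y}=O(\eta)$. By (16), and by (18) with $f=a$,
$$\overline{a\tilde y}=\operatorname{av}(\langle a\rangle\langle y\rangle)+O(\eta).$$
On $\mathcal M$ we have $|y-[X]|\le|\xi|+L^C1_{\{X\notin\mathcal W\}}$. Thus (16), (17) and Lemma 5.2 give
$$\overline{|y-[X]|}\le L^C(\varepsilon+\mathcal G+\mathcal E+\mathcal V).$$
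Since $|a|\lesssim r$, replacing $\langle y\rangle$ by $\langle[X]\rangle$ costs $O(\eta)$. Finally,
$$|\langle a\rangle\langle[X]\rangle|\lesssim\sqrt\varepsilon\,\big(\langle\rho\rangle+\langle[X]\rangle^2\big),$$
whose average is $O(\eta)$ by Lemma 5.2.

Averaging (20) and using Lemma 5.2 again, we get, for an absolute $C_2$,
$$\overline y-M'\overline\zeta+c\mathcal G+\tfrac12\mathcal E\le C_2L^2\mathcal V+C\eta.\tag{21}$$

*Step 4: two neighbouring shapes.* Fix $M_0$ so that $M'\ge C_2L^2+1$. Eliminating $\overline\zeta$ between (19) and (21) gives
$$(1-\varepsilon M')\overline y+c\mathcal G+\tfrac12\mathcal E+\mathcal V\le CM'(\mathcal E/L^3+L\delta+\eta).$$
The right side is $o(\varepsilon+\mathcal G+\mathcal E+\mathcal V)$ as $n\to\infty$, uniformly in $\pi$. Therefore
$$(1-\varepsilon M')\overline y+\tfrac c2\mathcal G\le o(\varepsilon).\tag{22}$$

This holds for both choices of $\lambda$, which differ by $n^{-1/2}$. For every $\alpha$, the two values of $\min(\rho,1)$ have sum $\gtrsim n^{-1/2}$. By the local limit theorem, the two averaging laws have common mass $\gtrsim1$. So for each large $S$, one choice has $\mathcal G\gtrsim\varepsilon$. For that choice, (22) gives $\overline y\le-c\varepsilon$.

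Now $\varepsilon\partial_s\log m=-\langle y\rangle$, and $m$ decreases in $t$. Hence
$$\log m(-S,t^+)\le\log m(0,t_1-n^{3/4})-cS$$
for all large $S$. This proves the first assertion with $c_0=c/2$.

If $\pi\{\alpha<c_0/n\}>0$, some compact set of positive mass has $\alpha\le\alpha_1<c_0/n$. This set gives $m(s,t^+)\ge c'e^{n\alpha_1s}$ for $s\le0$, where $c'>0$ depends on $n$ and $\pi$. That contradicts the first assertion. ∎

### 5.5 Proof of Theorem 3.5

Suppose $\Delta_n^0(\pi)\le\delta$. By Theorem 3.4, $\pi$ is concentrated on $\{\alpha\ge c_0/n\}$, and there is $s_0\le0$ with $m(s,t^+)\le1$ for $s\le s_0$.

Keep $n$ and $\pi$ fixed, take the true parameter $(\alpha_0,1)$, and let $\alpha_0\downarrow0$. Then $\alpha_0H_0\to-1$. The variables $-\alpha_0\log x_i$ converge in law to independent standard exponentials $E_i$, so
$$(\alpha_0s,\ \alpha_0t)\Rightarrow\Big(-\min_iE_i,\ \sum_i(E_i-\min_jE_j)\Big).$$
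Since $n$ is large, the event
$$-\frac1{2\alpha_0}\le s\le s_0,\qquad t^++n\le t\le\frac{2n}{\alpha_0}\tag{23}$$
has probability at least $\frac12$ for all small $\alpha_0$.

On this event, $\pi$-almost every $\theta$ with $H<H_0$ satisfies
$$\log g=s+h(\alpha)-H\ge-\frac1{2\alpha_0}+h(c_0/n)-H_0\ge\frac1{3\alpha_0}.$$
Moreover,
$$\frac{\ell_\theta(s,t)}{\ell_\theta(s-\log2,t^+)}=\exp\{n\alpha\log2-\alpha(t-t^+)-ng/2\}\le e^{-g}.$$
Any fixed compact set of positive prior mass gives $m(s,t)\ge e^{-C'/\alpha_0}$ on (23), where $C'$ depends on $n$ and $\pi$. Therefore
$$F\le\exp\{C'/\alpha_0-e^{1/(3\alpha_0)}\}\longrightarrow0$$
uniformly on an event of probability at least $\frac12$. Thus $\Delta_n(\pi)\ge\frac12$.

This proves the dichotomy and the lower bound. The upper bound follows from Theorem 3.2. ∎
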